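\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,hyperref,tikz}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\copbis}{\rightleftharpoons_{\mathtt{CoPa}}}
\newcommand{\icrl}{\texttt{ICRL}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\dep}{\mathtt{depth}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\closedefi}{\hfill$\bullet$}

\begin{document}

\title[CoPa-Minimal Models of Digitised Scenes]{On the Size of CoPa-Minimal Models of Digitised Semi-Algebraic Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compatible-path bisimilarity, or CoPa-bisimilarity, reduces a digital image to a minimal model with the same conditional reachability properties. It ignores the number of pixels in a region, so one may hope that the minimal model of a fixed scene stops growing once the resolution is high enough. We determine how far this hope is justified. Consider a colouring of a cube of dimension $d\geqslant2$ that is defined by finitely many polynomials of degree at most $D$ and is point-sampled on a grid of mesh $1/n$, with full or orthogonal adjacency.
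(i)~The CoPa-minimal model has $O(n^{d-1-1/D^2})$ points, with a constant that depends on the scene.
(ii)~For all $d$ and $D$, a fixed scene with three colours attains this order at every sufficiently large resolution and for every translation of the grid. With two colours, the minimal model never has more than two points.
(iii)~For plane scenes bounded by lines and circles, the worst-case order is $\sqrt n$.
In particular, each polygonal scene has minimal models of bounded size, whereas those of a polyhedral scene in three dimensions can grow linearly with the resolution.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A digital image is usually a sample of a continuous scene. The number of its pixels reflects the chosen resolution more than the complexity of what is depicted. Spatial model-checking treats an image as a quasi-discrete closure model with one point per pixel~\cite{CLLM16,BCLM19}, so its cost rises with the resolution even when the scene stays the same. Minimisation modulo a spatial bisimilarity is a way to remove this redundancy.

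Ciancia, Latella, Massink and de Vink~\cite{CLMV25} study three such bisimilarities and characterise each of them by a modal logic. Two of them, CM-bisimilarity and CMC-bisimilarity, can count steps between pixels and may therefore achieve little reduction on images. The third, \emph{CoPa-bisimilarity}, matches paths zone by zone, whatever the lengths of the zones. It coincides with equivalence in the conditional reachability logic \icrl, and its minimal models can be computed by algorithms for branching bisimilarity~\cite{CGL23,CGL26}.

Two experiments reported in~\cite[Section~6]{CLMV25} vary the resolution of a picture. For a maze, the minimal model has $7$ points at all sizes from $128\times128$ to $8192\times8192$ pixels. For a television test pattern, it has between $155$ and $955$ points, a variation that is attributed to features such as very thin lines. It is natural to ask whether such growth is transient. Is the minimal model of a fixed, simple scene bounded in size as the grid is refined? If not, how fast can it grow?

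We answer these questions for scenes whose colours are determined by polynomial inequalities. In dimension $d$, a grid of mesh $1/n$ has order $n^d$ pixels. Each grid line meets a bounded number of monochromatic regions, which gives an immediate bound of $O(n^{d-1})$ on the size of the minimal model. We show that for polynomials of degree at most $D$ the exact worst-case order is
\[
  n^{\,d-1-1/D^2}.
\]
Table~\ref{tab:orders} lists some instances. The scene itself has only finitely many monochromatic connected components, so all of this growth is caused by sampling.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & $D=1$ & $D=2$ & $D=3$\\ \hline
$d=2$ & $1$ & $n^{3/4}$ & $n^{8/9}$\\
$d=3$ & $n$ & $n^{7/4}$ & $n^{17/9}$
\end{tabular}
\caption{Worst-case order of the CoPa-minimal model of a fixed scene.}
\label{tab:orders}
\end{table}

The cause is visible in Figure~\ref{fig:chain}. Two slanted strips that are slightly thinner than a pixel are digitised as a chain of alternating regions. CoPa-bisimilarity cannot count the pixels in a region, but it can count the regions in a chain. If the strips taper to a point, then at every resolution some part of them has the critical thickness. Curves of degree $D$ can have contact of order $D^2$, and this part is then about $n^{1-1/D^2}$ pixels long. A single chain cannot give the superlinear bounds needed in higher dimensions. There we arrange many thin strips so that sampling turns them into a family of networks, in which reachability properties reveal all coordinates of a node up to a bounded error.

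\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.42]
\foreach \px in {0,...,24} {\foreach \py in {0,...,5} {
  \pgfmathsetmacro{\off}{\py-\px/7-0.2}
  \pgfmathtruncatemacro{\sel}{ifthenelse(\off<0,0,ifthenelse(\off<0.65,1,ifthenelse(\off<1.3,2,0)))}
  \ifcase\sel\relax\def\pixcol{white}\or\def\pixcol{red!50}\or\def\pixcol{blue!50}\fi
  \filldraw[fill=\pixcol,draw=gray] (\px-0.5,\py-0.5) rectangle ++(1,1);
}}
\foreach \off in {0.2,0.85,1.5}
  \draw[thick] (-0.5,{\off-0.5/7}) -- (24.5,{\off+24.5/7});
\end{tikzpicture}
\caption{A red strip and a blue strip, each $0.65$ pixels high, and their digitisation.}
\label{fig:chain}
\end{figure}

\paragraph{\em Contributions.}
All results concern point sampling on a cubic grid in dimension $d\geqslant2$, with full or orthogonal adjacency. Constants may depend on the scene, but not on the resolution or on the translation of the grid.
\begin{itemize}
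\item Every scene of degree at most $D$ has CoPa-minimal models with $O(n^{d-1-1/D^2})$ points (Theorem~\ref{thm:upper}). Boundaries may be singular, and sets of lower dimension may carry their own colours.
\item For all $d$ and $D$, some three-colour scene of degree at most $D$ attains this order for all large $n$ (Theorem~\ref{thm:main}). The scene has rational coefficients and is placed in a specific orientation relative to the grid. Two colours allow no growth (Proposition~\ref{prop:two}).
\item For plane scenes bounded by lines and circles, the exact worst-case order is $\sqrt n$ (Theorem~\ref{thm:circles}).
\end{itemize}
By the logical characterisation of~\cite{CLMV25}, the lower bounds apply to every reduction that preserves all \icrl{} properties of all pixels.

\paragraph{\em Further related work.}
The evidence on the size of minimal models in~\cite{CLMV25,CGL23,CGL26} is experimental. We are not aware of earlier asymptotic bounds in terms of the resolution. Polyhedral model-checking~\cite{BCG22} works on a triangulation and so avoids sampling altogether.

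In digital geometry, the sampling theorems of Pavlidis~\cite{Pav82} and Serra~\cite{Ser82}, generalised by Stelldinger and K\"othe~\cite{SK05}, guarantee that sufficiently regular plane shapes keep their topology on fine grids. Their hypotheses exclude corners and cusps. Lachi\`eze-Rey~\cite{LR15} bounds the number of components of a digitised plane set in terms of local configurations where the set is thin. Closest in method to our upper bound is the work of Nicolaescu and Rowekamp~\cite{NR14}. They reconstruct a plane semi-algebraic set from the pixels that touch it, proceeding column by column and setting aside the columns near critical positions. These works concern binary images, on which CoPa-bisimilarity is trivial.

We borrow several standard tools. The upper bound uses the projection step of Collins' cylindrical algebraic decomposition~\cite{Col75} and an elementary sublevel estimate of Remez type, cf.~\cite{BG73}. The construction in higher dimensions uses the periodicity of thick arithmetic hyperplanes~\cite{AAS97}. Distances to distinguished states are familiar bisimulation invariants, for instance for one-counter processes~\cite{Jan00}.

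\paragraph{\em Structure.}
Section~\ref{sec:prelim} introduces scenes and collects the facts on CoPa-bisimilarity that we need. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:plane} gives the lower bounds in the plane, and Section~\ref{sec:higher} those in higher dimensions. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Preliminaries}
\label{sec:prelim}

We write $[k;l]$ and $[k;l)$ for intervals of integers, $e_1,\dots,e_d$ for the unit vectors of $\reals^d$, and $\|\cdot\|$ for the maximum norm.

In this paper a \emph{model} is a finite quasi-discrete closure model that is generated by a symmetric relation and in which each point satisfies exactly one proposition letter, its \emph{colour}. Thus a model is a finite undirected graph with coloured vertices, and the closure of a set adds the neighbours of its points. A \emph{path} is a finite sequence of points in which consecutive points are equal or adjacent. By symmetry there is no difference between forward and backward paths, and the definition of~\cite{CLMV25} takes the following form.

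\begin{defi}[CoPa-bisimilarity]
Two paths $(x_i)_{i=0}^{\ell}$ and $(y_j)_{j=0}^{m}$ are \emph{compatible} with respect to a relation $B$ if there are $N>0$ and monotone surjections $f:[0;\ell]\to[1;N]$ and $g:[0;m]\to[1;N]$ such that $f(i)=g(j)$ implies $(x_i,y_j)\in B$. The fibres of $f$ and $g$ are called \emph{zones}. A symmetric relation $B$ is a \emph{CoPa-bisimulation} if, for all $(x,y)\in B$,
\begin{enumerate}
\item $x$ and $y$ have the same colour, and
\item every path from $x$ is compatible, with respect to $B$, with some path from $y$.
\end{enumerate}
We write $x\copbis y$ if some CoPa-bisimulation contains $(x,y)$.\closedefi
\end{defi}

The logic \icrl{} has proposition letters, negation, conjunction and reachability modalities. On our models these modalities state that some path reaches a point satisfying $\Phi_1$ while all its earlier points satisfy $\Phi_2$.

\begin{thmC}[{\cite[Section~5]{CLMV25}}]
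\label{thm:HM}
The relation $\copbis$ is an equivalence relation and a CoPa-bisimulation. It relates two points if and only if they satisfy the same \icrl{} formulas.
\end{thmC}

The \emph{CoPa-minimal model} is the quotient by $\copbis$, see~\cite[Theorem~3.5]{CGL26}. We denote its number of points by $\mu(\model)$, and call the equivalence classes of $\copbis$ simply \emph{classes}.

A \emph{region} is a maximal connected set of points of one colour. Two distinct regions are \emph{adjacent} if they contain adjacent points. The next lemma is our tool for upper bounds.

\begin{lem}
\label{lem:twins}
If the regions of $x$ and $y$ have the same colour and the same set of adjacent regions, then $x\copbis y$. In particular, every region is contained in one class.
\end{lem}

\begin{proof}
Let $B$ be the equivalence relation given by the hypothesis. Take $(x,y)\in B$ and a path $\pi$ from $x$. If $\pi$ stays in the region of $x$, it is compatible with the path $(y)$. Otherwise let $x'$ be its first point outside that region. The region of $x'$ is adjacent to that of $y$. So we can walk from $y$ inside its region, step into the region of $x'$, walk inside that region to $x'$, and then copy the rest of $\pi$. The two initial segments form the first zone. The point $x'$ and the walk inside its region form the second. The remaining points are matched one by one.
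\end{proof}

For lower bounds we count colour changes. The \emph{cost} of a path is the number of its steps whose two points differ in colour. For sets of points $T\subseteq U$, let $\dist_U(x,T)$ be the least cost of a path from $x$ that stays in $U$ and ends in $T$, or $\infty$ if there is none.

\begin{lem}
\label{lem:dist}
Let $T\subseteq U$ be unions of classes. Then $\dist_U(\cdot,T)$ is constant on each class. If it takes a finite value $k$, then $\mu(\model)\geqslant k+1$.
\end{lem}

\begin{proof}
Let $x\copbis y$ and let $\pi$ be a path from $x$ that stays in $U$ and ends in $T$. By Theorem~\ref{thm:HM}, some path from $y$ is compatible with $\pi$ with respect to $\copbis$. Each of its points is bisimilar to a point of $\pi$, and the end points are bisimilar. So it also stays in $U$ and ends in $T$. All points in two corresponding zones have one and the same colour, so the two paths have equal cost. By symmetry, the first claim follows. For the second, note that the distance takes all values $k,k-1,\dots,0$ along an optimal path.
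\end{proof}

Our examples use the colours red, blue and white. A point or a path is \emph{dark} if it avoids white. The \emph{depth} $\dep(x)$ of a point is the least cost of a path from $x$ to a white point. For a set $T$ of dark points, $\dist(x,T)$ denotes the least cost of a dark path from $x$ to $T$. By Lemma~\ref{lem:dist}, depth is constant on classes. By the same lemma, so is the function $\dist(\cdot,\{\dep\geqslant k\})$, for each $k\geqslant1$.

\begin{defi}[Scene]
A \emph{scene} of dimension $d$ is a map $\sigma$ from $(-1,1)^d$ to a finite set of colours. It is \emph{defined by} a finite set $\calF$ of real polynomials if $\sigma(x)$ depends only on the signs, in $\{-,0,+\}$, of the values $F(x)$ for $F\in\calF$. It has \emph{degree at most $D$} if it is defined by polynomials that each have degree at most $D$.\closedefi
\end{defi}

\begin{defi}[Digitisation]
Let $n\geqslant1$ be an integer, the \emph{resolution}, and let $\theta\in[0,1)^d$ be an \emph{offset}. For $X\in\ints^d$ put $p(X)=(X+\theta)/n$. The points of the model $\model_{n,\theta}(\sigma)$, called \emph{pixels}, are the $X$ with $p(X)\in(-1,1)^d$. The colour of $X$ is $\sigma(p(X))$. Under \emph{full adjacency}, $X$ and $Y$ are adjacent if $\|X-Y\|=1$. Under \emph{orthogonal adjacency}, they are adjacent if $X-Y=\pm e_i$ for some $i$.\closedefi
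\end{defi}

We abbreviate $\mu(\model_{n,\theta}(\sigma))$ to $\mu_{n,\theta}(\sigma)$. All statements below hold for both adjacencies. The paths that we construct use orthogonal steps only, and our estimates on arbitrary paths allow diagonal steps. Throughout, $d\geqslant2$ and $D\geqslant1$. Implied constants, and the thresholds meant by ``large $n$'', depend on the scene only.

\begin{exa}
Give the $2^d$ orthants different colours, counting $0$ as positive. Then $\mu_{n,\theta}=2^d$ for $n\geqslant2$. On the other hand, a pixel $X\in[0;n)^d$ is exactly $X_i+1$ steps away from the colours with $x_i<0$. These numbers can be expressed by iterating the proximity modality of~\cite{CLMV25}. So the same scene has at least $n^d$ classes for CM-bisimilarity and for CMC-bisimilarity.
\end{exa}

\begin{prop}
\label{prop:two}
If $\sigma$ uses at most two colours, then $\mu_{n,\theta}(\sigma)\leqslant2$.
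\end{prop}

\begin{proof}
If only one colour occurs among the pixels, there is a single region. Otherwise, as the grid is connected, every region is adjacent to a region of the other colour. Hence from any pixel one can follow every alternating sequence of colours that begins with the colour of that pixel. Taking maximal monochromatic segments as zones, we see that having the same colour is a CoPa-bisimulation.
\end{proof}

\section{An Upper Bound for Scenes of Bounded Degree}
\label{sec:upper}

In this section we examine the image column by column. We show that few columns pass through a place where two boundaries come close together, and that these columns account for all classes, up to a constant factor.

Write $x=(x',t)$ with $x'\in\reals^{d-1}$, and let $\sigma$ be defined by $\calF$. By passing to irreducible factors, we may assume that the members of $\calF$ are non-constant, irreducible over $\reals$ and pairwise non-proportional. We also assume that $t-1$ and $t+1$ belong to $\calF$. Neither assumption affects the degree bound $D$.

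\begin{defi}[Critical pair]
A pair $(F,G)$ with $F\in\calF$ is \emph{critical} if $G\in\calF\setminus\{F\}$ or $G=\partial_tF$. An \emph{eliminant} of $(F,G)$ is a non-zero polynomial in $x'$ alone that has the form $A_1F+A_2G$ for polynomials $A_1$ and $A_2$.\closedefi
\end{defi}

\begin{lem}
\label{lem:elim}
If the members of $\calF$ have degree at most $D$, then every critical pair has an eliminant of degree at most $D^2$.
\end{lem}

\begin{proof}
If $F$ or $G$ is a non-zero polynomial not involving $t$, it is itself an eliminant. This includes the case $G=\partial_tF=0$. Otherwise $F$ and $G$ have positive degrees $k$ and $l$ in $t$. They are coprime, since $F$ is irreducible and does not divide $G$. Their resultant with respect to $t$ is therefore an eliminant~\cite[Chapter~3]{CLO07}. The coefficient of $t^i$ in $F$ has degree at most $\deg F-i$, and likewise for $G$. So each term of the Sylvester determinant has degree at most $l\deg F+k\deg G-kl\leqslant\deg F\cdot\deg G$.
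\end{proof}

For the next three lemmas, let $\Delta\geqslant1$ be such that every critical pair has an eliminant of degree at most $\Delta$.

A \emph{column} consists of the pixels with given first $d-1$ coordinates $X'$. Two columns are \emph{adjacent} if $\|X'-Y'\|=1$, whichever adjacency is used for pixels. Let $p(X')$ denote the first $d-1$ coordinates of the sample points of the column, and put
\[
  K(X')=p(X')+[-1/n,1/n]^{d-1}.
\]

\begin{defi}[Good column]
A \emph{window} over the column $X'$ is a box $K(X')\times J$, where $J\subseteq[-1,1]$ is a closed interval of length at most $2/n$. The column is \emph{bad} if, for some critical pair $(F,G)$, some window over it contains both a zero of $F$ and a zero of $G$. Otherwise it is \emph{good}.\closedefi
\end{defi}

\begin{lem}
\label{lem:bad}
There are $O(n^{d-1-1/\Delta})$ bad columns.
\end{lem}

\begin{proof}
All windows lie in $[-2,2]^d$, where polynomials are bounded and Lipschitz. If a window over $X'$ contains zeros of $F$ and of $G$, then both are $O(1/n)$ throughout the window. So a fixed eliminant $E$ of the pair is $O(1/n)$ on all of $K(X')$. The cubes $K(X')$ have volume $(2/n)^{d-1}$, and no point lies in more than $3^{d-1}$ of them. As there are finitely many critical pairs, it suffices to show that
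\[
 \operatorname{vol}\{\,x'\in[-2,2]^{d-1}\mid |E(x')|\leqslant\varepsilon\,\}=O(\varepsilon^{1/\Delta})
 \qquad\text{as }\varepsilon\to0 .
\]
If $E$ is constant, the set is eventually empty. Otherwise let $k=\deg E\leqslant\Delta$, and choose a unit vector on which the top-degree part of $E$ has a value $\gamma\neq0$. On each line in this direction, $E$ is a polynomial of degree $k$ with leading coefficient $\gamma$. Where $|E|\leqslant\varepsilon$, the parameter of the line is within $(\varepsilon/|\gamma|)^{1/k}$ of one of the $k$ complex roots. So the set meets each such line in length at most $2k(\varepsilon/|\gamma|)^{1/k}$. Fubini's theorem gives the estimate.
\end{proof}

Near a good column, the boundaries of the scene are stacked above one another with room between them.

\begin{lem}
\label{lem:good}
Let $X'$ be a good column and $K=K(X')$. There are continuous functions $-1=\xi_0<\xi_1<\dots<\xi_m=1$ on $K$ with the following properties.
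\begin{enumerate}
\item Their graphs make up the set of all zeros of members of $\calF$ in $K\times[-1,1]$.
\item The signs of the members of $\calF$ are constant on each graph, and on each \emph{sector} $\{(x',t)\mid x'\in K,\ \xi_i(x')<t<\xi_{i+1}(x')\}$.
\item $\min_K\xi_{i+1}-\max_K\xi_i>2/n$ for all $i\in[0;m)$.
\end{enumerate}
\end{lem}

\begin{proof}
Every point of $K\times[-1,1]$ lies in a window. So at most one $F\in\calF$ vanishes there, and if it does, then $\partial_tF\neq0$. Hence the product of the members of $\calF$ has only simple roots $t\in[-1,1]$ over each $x'\in K$, and $\pm1$ are always among them. By the implicit function theorem and compactness, these roots vary continuously and their number is locally constant. Since $K$ is connected, listing them in order gives~(1).

A sector is connected and contains no zeros. A graph is connected and is partitioned by the finitely many closed sets $\{F=0\}$. So one member of $\calF$ vanishes on the whole graph and the others vanish nowhere on it. This proves~(2).

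Suppose that (3) fails for some $i$. The ranges of $\xi_i$ and $\xi_{i+1}$ are intervals, and the second does not lie entirely below the first. So they intersect or are at distance at most $2/n$, and some window meets both graphs. If the graphs belong to different members of $\calF$, the column is bad. If both belong to $F$, then $\partial_tF$ has opposite signs on them, because $F$ has constant sign in the sector between them. Then $\partial_tF$ has a zero in the window, and again the column is bad.
\end{proof}

We number a sector by the graph below it.

\begin{lem}
\label{lem:count}
It holds that $\mu_{n,\theta}(\sigma)=O(n^{d-1-1/\Delta})$.
\end{lem}

\begin{proof}
\emph{Mark} the bad columns, the columns adjacent to them, and the column $X'=0$. By Lemma~\ref{lem:bad}, the number $N$ of marked columns is $O(n^{d-1-1/\Delta})$. Put $c=1+2\sum_{F\in\calF}\deg F$. On a line parallel to $e_d$, each $F$ vanishes identically or has at most $\deg F$ roots. So a column meets at most $c$ regions, and at most $cN$ regions meet a marked column.

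Call a maximal connected set of good columns a \emph{district}. A district either consists of all columns or has a column adjacent to a bad one. Hence each district contains a marked column, and there are at most $N$ districts.

If $X'$ and $Y'$ are adjacent good columns, then $p(Y')\in K(X')$. So Lemma~\ref{lem:good} gives the same number of graphs for both, with the same numbering and the same signs over $p(Y')$. Within a district $\calD$ we may therefore speak of the pixels on graph $i$ and of the pixels in sector $i$. Each of these sets is monochromatic.

By Lemma~\ref{lem:good}(3), for each good column $X'$ there is a grid height at which all of $K(X')$ lies in sector $i$. In column $X'$ and in the columns adjacent to it, every pixel of sector $i$ is joined vertically to that height inside the sector. The pixels at that height are joined to each other by orthogonal steps. It follows that all pixels of sector $i$ in $\calD$ belong to a single region $S(\calD,i)$. This region meets every column of $\calD$, and hence a marked one.

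Now let $R$ be a region that meets no marked column. Its columns, and all columns adjacent to them, lie in one district $\calD$. By the previous paragraph, $R$ contains no pixel of a sector. Let $X\in R$ lie on graph $i$. By Lemma~\ref{lem:good}(3), the neighbours of $X$ lie on graph $i$, in sector $i-1$ or in sector $i$. Moreover, $X-e_d$ and $X+e_d$ are pixels of these two sectors, respectively. The neighbours on graph $i$ have the colour of $X$ and so belong to $R$. Thus $R$ lies entirely on graph $i$, and its adjacent regions are exactly $S(\calD,i-1)$ and $S(\calD,i)$.

By Lemma~\ref{lem:twins}, all such regions with the same pair $(\calD,i)$ lie in one class. There are at most $cN$ pairs, so $\mu_{n,\theta}(\sigma)\leqslant2cN$.
\end{proof}

\begin{thm}
\label{thm:upper}
For every scene $\sigma$ of dimension $d$ and degree at most $D$ there is a constant $C$ such that $\mu_{n,\theta}(\sigma)\leqslant C\,n^{d-1-1/D^2}$ for all $n$ and $\theta$.
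\end{thm}

\begin{proof}
By Lemma~\ref{lem:elim}, Lemma~\ref{lem:count} applies with $\Delta=D^2$.
\end{proof}

\begin{rem}
The theorem would be false for the number of regions. A red line $x_2=x_1/2$ on a white background is a scene of degree $1$. For $\theta=0$ it yields about $n$ isolated red pixels, which all lie in one class.
\end{rem}

\section{Lower Bounds in the Plane}
\label{sec:plane}

We now make the effect shown in Figure~\ref{fig:chain} precise. Points of the plane are written $(u,v)$.

\begin{defi}[Cusp scene]
Let $k>1$, $\gamma>0$ and $0<\delta<1/2$. Let $\eta_0<\eta_1<\eta_2$ be continuously differentiable functions on $(0,\delta]$ with derivatives in $[1/10,1/5]$. Assume that, as $u\to0$, they tend to $0$ and
\[
  \eta_1(u)-\eta_0(u)\sim\gamma u^k,\qquad \eta_2(u)-\eta_1(u)\sim\gamma u^k .
\]
The associated \emph{cusp scene of order $k$} colours the point $(u,v)$
\begin{itemize}
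\item red if $0<u<\delta$ and $\eta_0(u)\leqslant v<\eta_1(u)$, or if $\delta\leqslant u<1/2$;
\item blue if $0<u<\delta$ and $\eta_1(u)\leqslant v<\eta_2(u)$, or if $u\geqslant1/2$;
\item white otherwise.\closedefi
\end{itemize}
\end{defi}

\begin{lem}
\label{lem:cusp}
A cusp scene $\sigma$ of order $k$ satisfies $\mu_{n,\theta}(\sigma)=\Omega(n^{1-1/k})$ for large $n$, uniformly in $\theta$.
\end{lem}

\begin{proof}
Define $u_-$ and $u_+$ by $n\gamma u_-^k=0.62$ and $n\gamma u_+^k=0.68$. Say that a column is \emph{in focus} if its abscissa lies in $[u_-,u_+]$. The number $L$ of such columns is $\Theta(n^{1-1/k})$. For large $n$, each of the two strips has height at least $0.6/n$ on $[u_-,\delta]$, and at most $0.7/n$ on $[u_-,u_+]$. Near $0$ this follows from the asymptotics, and away from $0$ the heights are bounded below by a positive constant. Let $T=\{\dep\geqslant2\}$.

(i)~\emph{Every column in focus has a dark pixel from which a dark path leads to $T$.} The dark pixels of a column are consecutive. Take two adjacent columns with abscissae $u$ and $u+1/n$ in $[u_-,\delta)$. The interval $[\eta_0(u+1/n),\eta_2(u))$ has length at least $1.2/n-0.2/n=1/n$. So it contains a grid height, and at this height both columns are dark. Hence a dark path leads from column to column into the part $u\geqslant\delta$, and on to a blue pixel with $u\geqslant1/2$. Any path from that pixel to a white one crosses an entirely red column. So the pixel belongs to $T$.

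(ii)~\emph{No pixel of a column in focus belongs to $T$.} The two strips together have height at most $1.4/n$, so the column has at most two dark pixels. Each of them has a white neighbour above or below it.

(iii)~\emph{Among any $11$ consecutive columns in focus, one has no red pixel and one has no blue pixel.} The quantity $\alpha=n\eta_0(u)-\theta_2$ increases by between $0.1$ and $0.2$ from one column to the next. In ten steps it increases by at least $1$. So in one of the columns it lies in $(j,j+0.2]$ for some integer $j$. The red pixels of that column have $X_2\in[\alpha,\alpha+0.7)$, and this interval contains no integer. The argument for blue uses $\eta_1$.

Let $X$ be a pixel as in~(i) in a middle column of the focus. Then $\dist(X,T)$ is finite. By~(ii), a dark path from $X$ to $T$ leaves the focus. It therefore crosses at least $\floor{(L-1)/22}$ disjoint groups of $11$ consecutive columns. Between its first arrival in a group and its first arrival at the far end of that group, it visits all $11$ columns, and so changes colour by~(iii). These time intervals are disjoint. Hence $\dist(X,T)\geqslant\floor{(L-1)/22}$, and Lemma~\ref{lem:dist} applies.
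\end{proof}

It remains to find curves of degree $D$ with contact of order $D^2$, the largest order that B\'ezout's theorem allows.

\begin{thm}
\label{thm:plane}
For every $D\geqslant2$ there is a plane scene $\sigma$ with three colours, defined by rational polynomials of degree at most $D$, such that $\mu_{n,\theta}(\sigma)=\Omega(n^{1-1/D^2})$ for large $n$, uniformly in $\theta$.
\end{thm}

\begin{proof}
Put $y=v-u/7$ and $G_i=y-u^D-i\,y^D$ for $i=0,1,2$. Choose a rational $\rho>0$ such that each $G_i$ is strictly increasing in $y$ for $|y|<\rho$. By the implicit function theorem, for small $u$ the equation $G_i=0$ has a unique solution $y_i(u)$ in this range. This solution is smooth, with $y_i(0)=y_i'(0)=0$. From $y_i=u^D+i\,y_i^D$ we get $y_i\sim u^D$, and then
\[
  y_i(u)=u^D+i\,u^{D^2}+o(u^{D^2}).
\]
For a small rational $\delta$, the functions $\eta_i(u)=u/7+y_i(u)$ therefore give a cusp scene of order $D^2$. It is defined by $G_0$, $G_1$, $G_2$, $y\pm\rho$, $u$, $u-\delta$ and $u-1/2$. Now apply Lemma~\ref{lem:cusp}.
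\end{proof}

Circles cannot touch as closely as general conics, and this lowers the exponent from $3/4$ to $1/2$.

\begin{thm}
\label{thm:circles}
Every plane scene defined by equations of lines and circles satisfies $\mu_{n,\theta}=O(\sqrt n)$. Some such scene with three colours satisfies $\mu_{n,\theta}=\Omega(\sqrt n)$ for large $n$. Both bounds are uniform in $\theta$.
\end{thm}

\begin{proof}
For the upper bound we check that Lemma~\ref{lem:count} applies with $\Delta=2$. The proof of Lemma~\ref{lem:elim} gives an eliminant of degree at most $2$ unless $F$ and $G$ are both circles. In that case, scale them to have the same quadratic part. Then $F-G$ is non-zero and has degree at most $1$, and an eliminant of $(F,F-G)$ is one of $(F,G)$.

For the lower bound, take the line and the two circles $v-u/7=i\,(u^2+v^2)$ for $i=0,1,2$. Near the origin they are the graphs of smooth functions $\eta_i(u)=u/7+\frac{50}{49}\,i\,u^2+o(u^2)$. As in the previous proof, they give a cusp scene of order $2$.
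\end{proof}

\section{Lower Bounds in Higher Dimensions}
\label{sec:higher}

Fix $d\geqslant3$ and $D\geqslant1$. The construction again uses a tapering band, now divided into many strips. Where the band has the right thickness, the index of the strip that contains a pixel $X$ is close to $X_1+QX_2+\dots+Q^{d-1}X_d$, up to a slowly varying shift. So colouring the strips according to the base-$Q$ digits of their index draws a prescribed motif over and over again. We have no control of the image where the band has a different thickness. The motifs are therefore chosen so that dark paths cannot reach those parts.

Put
\[
  q=10^d,\qquad Q=2q+1,\qquad W=Q^d,\qquad a=(1,Q,\dots,Q^{d-1}),
\]
and let $b_i=Qe_i-e_{i+1}$ for $i\in[1;d)$. The vectors $e_1,b_1,\dots,b_{d-1}$ form a basis of $\ints^d$, with $a\cdot e_1=1$ and $a\cdot b_i=0$. Also, $P\mapsto a\cdot P$ is a bijection from $\Pi=[0;Q)^d$ to $[0;W)$. Hence each $Z\in\ints^d$ with $a\cdot Z\in[0;W)$ can be written in exactly one way as
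\begin{equation}
\label{eq:brick}
  Z=P+\sum_{i=1}^{d-1}\beta_i\,b_i ,\qquad P\in\Pi,\quad \beta\in\ints^{d-1}.
\end{equation}
We call $\beta$ the \emph{brick} of $Z$ and $P$ its \emph{position}. The central position is $o=(q,\dots,q)$.

\begin{defi}[Motifs]
For $i\in[2;d)$, \emph{arm $i$} is the set of $P\in\Pi$ with $|P_l-q|\leqslant1$ for all $l\neq i$. For $j\in[0;d)$ put $r_j=10^j$. The \emph{motif} $M_j$ colours a position $P$ as follows.
\begin{enumerate}
\item If $\|P-o\|\leqslant r_j$, then $P$ is red if $\floor{\|P-o\|/2}$ is even, and blue if it is odd.
\item If $\|P-o\|>r_j$ and $P$ lies in arm $i$, then $P$ is blue if $P_i=Q-1$, and red otherwise.
\item All other positions are white.\closedefi
\end{enumerate}
\end{defi}

Thus a motif has a core of nested shells, whose size identifies $j$, and red arms with one blue end each. There are no arms in the directions $1$ and $d$. Which motif is drawn where is decided by the linear forms
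\[
  \omega_j(x)=\sum_{l=2}^{j}Q^{\,l-j}x_l\quad\text{for }j\in[2;d),
  \qquad\qquad \omega_1(x)=x_1-\omega_2(x).
\]
They do not involve $x_d$, and together they form an invertible linear function of $(x_1,\dots,x_{d-1})$. For $i,j\in[2;d)$ we have
\begin{equation}
\label{eq:dual}
  \omega_j(b_i)=Q\ \text{ if } i=j,\qquad \omega_j(b_i)=0\ \text{ if } i\neq j,\qquad \omega_1(b_i)=-\omega_2(b_i).
\end{equation}
Put $\tau=1/(12d)$. Let $J(x)$ be the largest $j\in[1;d)$ with $\omega_j(x)\geqslant3j\tau$, or $0$ if there is none. Finally, choose $\varepsilon>0$ and then a rational $\kappa>0$ so small that
\begin{equation}
\label{eq:const}
  (1+\varepsilon)^{D^2+D}\leqslant1+\frac1W,\qquad
  \kappa W^D\leqslant\frac{\varepsilon}{1+\varepsilon},\qquad
  \varepsilon\,\kappa^{-(D+1)/D^2}\geqslant6Q .
\end{equation}
In particular, $\kappa D\leqslant1/2$.

\begin{defi}[Band scene]
For $x\in(-1,1)^d$ write $u=x_1$ and $y=a\cdot x$. If $u,y>0$, put
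\[
  s(x)=\frac{y-\kappa u^D}{\kappa\,y^D}.
\]
The \emph{band} is the set of points with $u,y>0$ and $0\leqslant s(x)<W$. The \emph{band scene} $\sigma$ is white outside the band. At a point $x$ of the band it has colour $M_{J(x)}(P)$, where $P\in\Pi$ is given by $a\cdot P=\floor{s(x)}$.\closedefi
\end{defi}

The band scene is defined by $u$, $y$, the forms $\omega_j-3j\tau$, and the polynomials $y-\kappa u^D-k\kappa y^D$ for $k\in[0;W]$. All of these have rational coefficients and degree at most $D$.

Let $n$ be large and $\theta$ arbitrary. For a lattice point $X$, the symbols $u$, $y$ and $s$ refer to $p(X)$. We write $\omega_j[X]$ and $J[X]$ for $\omega_j(p(X))$ and $J(p(X))$. Put
\[
  u_n=(n\kappa^{D+1})^{-1/D^2},\qquad
  I=\{\,\xi\in\reals\mid u_n\leqslant(\xi+\theta_1)/n\leqslant(1+\varepsilon)u_n\,\},
\]
and note that $u_n\to0$. A pixel $X$ is \emph{in focus} if $X_1\in I$. Define
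\[
  \varphi(\xi)=\xi+a\cdot\theta-n\kappa\Bigl(\frac{\xi+\theta_1}{n}\Bigr)^{D},
  \qquad
  \nu(X)=n(y-\kappa u^D)=\varphi(X_1)+\sum_{i=2}^d a_iX_i .
\]
On $I$ we have $1/2\leqslant\varphi'\leqslant1$. The first lemma says that the image in focus shows the bricks of~\eqref{eq:brick}, stretched and slightly perturbed in the first coordinate.

\begin{lem}
\label{lem:read}
For each pixel $X$ in focus there is a point $Z(X)=(Z_1,X_2,\dots,X_d)$, with $Z_1\in\{\floor{\varphi(X_1)}-1,\floor{\varphi(X_1)}\}$, such that the following holds. If $a\cdot Z(X)\notin[0;W)$, then $X$ is white. Otherwise $X$ has colour $M_{J[X]}(P)$, where $P$ is the position of $Z(X)$.
\end{lem}

\begin{proof}
The two candidates for $Z(X)$ give $a\cdot Z=\floor{\nu}-1$ and $a\cdot Z=\floor{\nu}$. If $\nu<0$, then $p(X)$ is outside the band, and we take the second candidate.

Let $\nu\geqslant0$. Then $y\geqslant\kappa u^D>0$ and $\nu=s\cdot n\kappa y^D$. Since $n\kappa y^D\geqslant n\kappa^{D+1}u^{D^2}\geqslant1$, we have $0\leqslant s\leqslant\nu$. If $s\geqslant W$, then $X$ is white and $\nu\geqslant W$, so the second candidate works again.

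If $s<W$, we use $y<W$ and~\eqref{eq:const} to obtain
\[
  \kappa u^D=y\,(1-s\kappa y^{D-1})\geqslant y\,(1-\kappa W^D)\geqslant y/(1+\varepsilon).
\]
Hence $n\kappa y^D\leqslant(1+\varepsilon)^Dn\kappa^{D+1}u^{D^2}\leqslant(1+\varepsilon)^{D+D^2}\leqslant1+1/W$, and so $s\leqslant\nu<s+1$. Therefore one of the two candidates has $a\cdot Z=\floor{s}$, and we take that one.
\end{proof}

For a dark pixel in focus, $\beta(X)$ and $P(X)$ denote the brick and the position of $Z(X)$. The bounds on $\varphi'$ give, for pixels $X$ and $Y$ in focus,
\begin{equation}
\label{eq:lip}
  |Z_1(X)-Z_1(Y)|\leqslant|X_1-Y_1|+1,\qquad
  |X_1-Y_1|\leqslant2\,|Z_1(X)-Z_1(Y)|+4 .
\end{equation}

The faces $x_d=\pm1$ of the cube play no role below. Indeed, suppose that $X_1\in I$, that $0\leqslant\nu(X)\leqslant W+1$, and that the first $d-1$ coordinates of $x=p(X)$ lie in $(-1,1)$. Then $0<y\leqslant1$ for large $n$, and so
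\begin{equation}
\label{eq:height}
  |x_d|\leqslant(1+1+Q+\dots+Q^{d-2})/Q^{d-1}\leqslant1/2 .
\end{equation}
This applies in particular to all dark pixels in focus.

Call an integer $m$ \emph{admissible} if $[Qm,Qm+Q]\subseteq\varphi(I)$. By~\eqref{eq:const}, the interval $I$ has length $\varepsilon nu_n\geqslant6Q\,n^{1-1/D^2}$. So the number of admissible integers is at least
\begin{equation}
\label{eq:adm}
  3n^{1-1/D^2}-2\geqslant n^{1-1/D^2}.
\end{equation}
For admissible $m$, \emph{network $m$} is the set of dark pixels in focus with $\beta_1=m$. Such a pixel has $|Z_1-(Qm+q)|\leqslant r_{d-1}$, so $\varphi(X_1)$ lies in $[Qm,Qm+Q]$ at distance more than $1$ from both ends. Since $\varphi'\leqslant1$, all neighbours of a pixel of a network are in focus.

\begin{lem}
\label{lem:cost}
A dark path that starts in a network stays in that network. If it leads from $X$ to $Y$, then for each $j\in[1;d)$ its cost is at least
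\[
  \frac{2n}{Q}\,\bigl|\omega_j[Y]-\omega_j[X]\bigr|-O(1).
\]
\end{lem}

\begin{proof}
For $i\in[2;d)$ and a dark pixel in focus, let $\psi_i=2\beta_i+1$ if $P_i=Q-1$, and $\psi_i=2\beta_i$ otherwise. Consider a step from a pixel $V$ of the network to a dark neighbour $V'$. We claim that it preserves $\beta_1$, that it changes each $\psi_i$ by at most $1$, and that it changes $\psi_i$ only if it changes the colour. Put $w=Z(V')-Z(V)$. By~\eqref{eq:lip}, $|w_1|\leqslant2$, and $|w_l|\leqslant1$ for $l\geqslant2$.

\emph{Case 1: $P(V)+w\in\Pi$.} Then $V$ and $V'$ have the same brick. The value of $\psi_i$ changes only if one of the two positions has $P_i=Q-1$ and the other has $P_i=Q-2$. Both then lie in arm $i$, outside the core of every motif. So the first is blue and the second is red.

\emph{Case 2: $P(V)+w\notin\Pi$.} The only dark positions near the boundary of $\Pi$ are those at the ends of the arms. So $P(V)$ lies in an arm $i$, and $(P_i(V),w_i)$ is $(Q-1,1)$ or $(0,-1)$. Correspondingly, $P(V)+w-b_i$ or $P(V)+w+b_i$ lies in $\Pi$: its $i$-th coordinate is $0$ or $Q-1$, and its other coordinates are within $3$ of $q$. By uniqueness in~\eqref{eq:brick}, it equals $P(V')$. So the bricks of $V$ and $V'$ differ by $1$ in coordinate $i$ and agree elsewhere. The pixel with the smaller $\beta_i$ has $P_i=Q-1$ and is blue. The other has $P_i=0$ and is red. Hence $\psi_i$ changes by exactly $1$, and no other $\psi_l$ changes.

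This proves the claim. It follows that the path stays in the network, and that its cost is at least $2|\beta_i(Y)-\beta_i(X)|-1$ for each $i\in[2;d)$. As $\beta_1(X)=\beta_1(Y)$, equations~\eqref{eq:brick} and~\eqref{eq:dual} give
\[
  n\,(\omega_i[Y]-\omega_i[X])=Q\,(\beta_i(Y)-\beta_i(X))+O(1)\qquad\text{for }i\in[2;d).
\]
This settles the case $j\geqslant2$. The case $j=1$ follows from the case $j=2$, because $|X_1-Y_1|=O(1)$ by~\eqref{eq:lip}.
\end{proof}

For each admissible $m$, fix an integer $\xi_m\in I$ with $\floor{\varphi(\xi_m)}=Qm+q$. It exists because $\varphi'\leqslant1$. For a brick $\beta$ with $\beta_1=m$, the centre $C=o+\sum_i\beta_ib_i$ has first coordinate $Qm+q$. We call $(\xi_m,C_2,\dots,C_d)$ the \emph{node} of $\beta$. If a node $X$ is a pixel, then $Z(X)\in\{C,C-e_1\}$, so $X$ belongs to network $m$.

The next lemma shows that depth detects the motif.

\begin{lem}
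\label{lem:depth}
Let $j\in[1;d)$ and $T_j=\{\dep\geqslant r_j/2\}$.
\begin{enumerate}
\item If a pixel $Y$ of a network belongs to $T_j$, then $J[Y]\geqslant j$.
\item If a pixel $Y$ is a node, and $J[V]=j$ for all pixels $V$ with $\|V-Y\|\leqslant Q$, then $Y\in T_j$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $i=J[Y]$ and $P=P(Y)$. Dark positions of $M_i$ have their first and last coordinates within $r_i$ of $q$. So $k=q+r_i+1-P_d$ lies in $[1;2r_i+1]$. By~\eqref{eq:height}, $Y+ke_d$ is a pixel, and $J[Y+ke_d]=i$ because $J$ does not depend on $x_d$. The position of $Z(Y+ke_d)$ is $P+ke_d$ or $P+ke_d\pm e_1$, and all of these are white in $M_i$. Hence $\dep(Y)\leqslant2r_i+1$. For $i<j$ this is less than $r_j/2$.

(2) Let $C$ be the centre of the brick of $Y$, and put $\rho(V)=\|Z(V)-C\|$ for pixels $V$ in focus. If $\rho(V)\leqslant r_j$, then $\|V-Y\|\leqslant Q$ by~\eqref{eq:lip}. So $V$ is then red or blue according to the parity of $\floor{\rho(V)/2}$, it belongs to the network of $Y$, and its neighbours are in focus.

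Follow a path from $Y$ to a white pixel until $\rho$ first exceeds $r_j$. By~\eqref{eq:lip}, a step changes $\rho$ by at most $2$, and thus $\floor{\rho/2}$ by at most $1$. Since $\rho(Y)\leqslant1$, the path passes through the values $0,1,\dots,r_j/2-1$ of $\floor{\rho/2}$, in this order, before it becomes white. Its cost is therefore at least $r_j/2$.
\end{proof}

Call a node $X$ \emph{central} if $|\omega_j[X]|\leqslant\tau$ for all $j\in[1;d)$. The distances to the sets $T_j$ serve as coordinates for central nodes.

\begin{lem}
\label{lem:coord}
Every central node $X$ is a pixel, and for each $j\in[1;d)$ it satisfies
\[
  \dist(X,T_j)=\frac{2n}{Q}\,\bigl(3j\tau-\omega_j[X]\bigr)+O(1).
\]
\end{lem}

\begin{proof}
\emph{Upper bound.} Let $V$ be a node and $i\in[2;d)$. Then $V+b_i$ is a node too. We join the two by a \emph{link}, which takes $Q$ steps in direction $e_i$ and then one step in direction $-e_{i+1}$. Up to a decrease of the first coordinate by $1$, the positions along a link are
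\[
  o+ke_i\ \ (0\leqslant k\leqslant q),\qquad\text{then}\quad
  o+ke_i+e_{i+1}\ \ (-q\leqslant k\leqslant0),\qquad\text{then}\quad o .
\]
They all lie in arm $i$. So a link that consists of pixels is a dark path of cost at most $Q+1$. If $J=0$ all along it, then it is red except for the single pixel with $P_i=Q-1$, and its cost is $2$.

Starting from $X$, follow links in direction $b_j$ if $j\geqslant2$, and reversed links in direction $-b_2$ if $j=1$. By~\eqref{eq:dual}, each link increases $\omega_j[\cdot]$ by $Q/n$ and increases none of the other forms. Stop at the first node $Y$ such that $\omega_j[V]\geqslant3j\tau$ for all lattice points $V$ with $\|V-Y\|\leqslant Q$. The number of links used is
\[
  \frac nQ\,\bigl(3j\tau-\omega_j[X]\bigr)+O(1).
\]
Along this walk $|\omega_i|\leqslant1/3$ for all $i\in[2;d)$. Since $x_2=\omega_2$ and $x_i=\omega_i-\omega_{i-1}/Q$ for $i\in[3;d)$, the first $d-1$ coordinates stay in $[-1/2,1/2]$. Also $\floor{\nu}\in[0;W)$ along every link. By~\eqref{eq:height}, all points of the walk, including $X$, are pixels.

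On the walk and within distance $Q$ of $Y$, we have $\omega_i\leqslant\tau+O(1/n)<3\tau$ for all $i\neq j$. So $J=0$ along all but the last $O(1)$ links, and $Y\in T_j$ by Lemma~\ref{lem:depth}(2). This gives the upper bound.

\emph{Lower bound.} Let a dark path lead from $X$ to some $Y\in T_j$. By Lemma~\ref{lem:cost}, $Y$ lies in the network of $X$. By Lemma~\ref{lem:depth}(1), $\omega_i[Y]\geqslant3i\tau$ for some $i\geqslant j$. By Lemma~\ref{lem:cost} again, the cost of the path is at least $\frac{2n}{Q}(3i\tau-\omega_i[X])-O(1)$. For $i=j$ this is the required bound. For $i>j$ it is at least as large, because $3i\tau-\omega_i[X]\geqslant3j\tau+2\tau>3j\tau-\omega_j[X]$.
\end{proof}

\begin{thm}
\label{thm:higher}
For $d\geqslant3$ and $D\geqslant1$, the band scene satisfies $\mu_{n,\theta}(\sigma)=\Omega(n^{d-1-1/D^2})$ for large $n$, uniformly in $\theta$.
\end{thm}

\begin{proof}
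Fix an admissible $m$. By~\eqref{eq:dual}, at least $\floor{\tau n/Q}^{d-2}$ bricks with $\beta_1=m$ have a node with $|\omega_j|\leqslant\tau/2$ for all $j\in[2;d)$. For large $n$ we have $0<u\leqslant\tau/2$ in focus, so these nodes also satisfy $|\omega_1|\leqslant\tau$. By~\eqref{eq:adm}, there are $\Omega(n^{d-1-1/D^2})$ central nodes in total.

Let $X$ and $Y$ be bisimilar central nodes. By Lemma~\ref{lem:dist}, they have the same distance to each $T_j$. By Lemma~\ref{lem:coord}, $\omega_j(X-Y)=O(1)$ for all $j\in[1;d)$. These forms are an invertible function of the first $d-1$ coordinates, so $X_i-Y_i=O(1)$ for $i<d$. A node is determined by its first $d-1$ coordinates, since they determine $\beta_1,\dots,\beta_{d-1}$ in turn. Hence each class contains $O(1)$ central nodes.
\end{proof}

The upper and lower bounds are summarised by the following theorem.

\begin{thm}
\label{thm:main}
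Let $d\geqslant2$ and $D\geqslant1$, and consider full or orthogonal adjacency.
\begin{enumerate}
\item For every scene $\sigma$ of dimension $d$ and degree at most $D$ there is a constant $C$ such that $\mu_{n,\theta}(\sigma)\leqslant C\,n^{d-1-1/D^2}$ for all $n$ and $\theta$.
\item There is a scene $\sigma$ of dimension $d$ with at most three colours, defined by rational polynomials of degree at most $D$, and there are $c>0$ and $n_0$, such that $\mu_{n,\theta}(\sigma)\geqslant c\,n^{d-1-1/D^2}$ for all $n\geqslant n_0$ and all $\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
Part~(1) is Theorem~\ref{thm:upper}. Part~(2) is trivial for $d=2$ and $D=1$, where the exponent is $0$. The other cases are Theorems~\ref{thm:plane} and~\ref{thm:higher}.
\end{proof}

\begin{cor}
Let $d\geqslant2$ and $D\geqslant1$. Every scene of dimension $d$ and degree at most $D$ has CoPa-minimal models of size bounded independently of the resolution if and only if $d=2$ and $D=1$.
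\end{cor}

\section{Conclusions}
\label{sec:concl}

We have determined how much CoPa-minimisation is guaranteed to compress the digitisations of a fixed semi-algebraic scene. Compared with the number of pixels, it always saves a factor of order at least $n^{1+1/D^2}$, and on some three-colour scenes it saves no more. For CM-bisimilarity and CMC-bisimilarity the saving can be a constant factor. By Theorem~\ref{thm:HM}, any reduction that beats CoPa-minimisation on our scenes must identify pixels that some \icrl{} formula distinguishes.

The lower bounds are asymptotic and concern the worst case. The plane examples need only three curves at the cusp. The scenes of Section~\ref{sec:higher} use a very large number of strips, so they say nothing about the resolutions that occur in practice. All our examples tolerate arbitrary translations of the grid, but their orientation is chosen. We do not know whether, for $d\geqslant3$, one scene can attain the exponent for almost every rotation.

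Our results assume point sampling. It would be interesting to find the corresponding exponents for other rules, such as giving each pixel the colour that covers most of its cell. Another open question is whether the growth of the minimal models of a given scene can be read off from the singularities of its boundaries.

\end{document}
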